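\documentclass[oneside,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\U}{\mathcal U}
\newcommand{\LL}{\mathcal L}
\newcommand{\av}{\operatorname{av}}

\begin{document}

\begin{center}
{\LARGE\bf A Cube-Root Law for Investment\\[2mm] without Commitment}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent{\bf Abstract.}
We study the finite-horizon Merton problem for an investor who discounts non-exponentially and cannot commit, and we let the excess return $\mu$ of the stock tend to zero. Utilities are smooth, with relative risk aversion between two positive constants. Under exponential discounting the amount held in the stock is of order $\mu$. We show that the equilibrium amount can instead tend to infinity, and we find the rate. Measure the position by its maximum over a compact interval of wealth, in the $L^3$ norm in time. For every smooth positive discount function it is $O(\mu^{-1/3})$. If the discount rate has a nonzero derivative at delay zero, it is $\mu^{-1/3+o(1)}$ for every utility of consumption and for a set of terminal utilities that is open and dense under locally uniform convergence. When that derivative is negative, as for hyperbolic discounting, the set contains $x^p/p$ for all $p<1$ close to $1$. The proofs use the fact that, in the logarithm of marginal utility, the equilibrium equations are those of a viscous pressureless gas.

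\section{Introduction}

The discounted utility model keeps two attitudes apart. The discount function describes impatience, and the curvature of utility describes aversion to risk. A basic consequence of the second is that a risk-averse investor holds little of an asset that pays a small risk premium. This is true in one period (Arrow \cite{Arr}) and in continuous time (Merton \cite{Mer}).

When the discount rate is not constant, plans made today will be revised tomorrow. An investor who foresees this, and cannot bind her successors, plays a game against them. It is well understood that this game changes how much she consumes. We ask how far it can change the amount of risk she takes.

\medskip
{\bf Existing Research}

The game goes back to Strotz \cite{Str}. Ekeland and Lazrak \cite{EL} defined its equilibria in continuous time, and Ekeland and Pirvu \cite{EP} carried the definition to the Merton problem. They described equilibria by an integral equation and, for two classes of discount functions, by a new parabolic system. They solved it when one CRRA utility serves for both consumption and terminal wealth. The portfolio is then exactly Merton's. Further explicit cases appear in \cite{EMP,MN}, and general equilibrium equations in \cite{BKM,Yon}.

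Mbodji and Pirvu \cite{MP} introduced a utility-weighted discount rate. Mbodji \cite{Mbo} used it, with the logarithm of marginal utility as state variable, to construct the equilibrium for a general utility. L\"u, Ma and Wang proved global well-posedness of equilibrium equations with a uniformly elliptic controlled diffusion \cite{LMW1}, and showed that continuous equilibria may fail to exist in the degenerate case \cite{LMW2}. Their controls lie in a compact set. These works do not determine the size of the portfolio when the premium is small.

The idea that a time-inconsistent agent with concave utility may want a lottery is not new. In a discrete-time model with a positive lower bound on wealth, Chatterjee and Eyigungor \cite{CE} showed that equilibrium rules are discontinuous and that lotteries are strictly preferred at the discontinuities.

\medskip
{\bf Our Contributions}

We work in the frictionless finite-horizon model of \cite{EP}, with smooth utilities whose relative risk aversion lies between two positive constants. Let $F_1(t,x)$ be the amount in the stock in the regular equilibrium of Section 3. For a compact wealth interval $\K$ put
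\begin{equation}\label{norm}
\|F_1\|=\Big(\int_0^T\max_{x\in\K}F_1(t,x)^3\,dt\Big)^{1/3}.
\end{equation}
Theorem \ref{upper} shows that $\|F_1\|=O(\mu^{-1/3})$ as $\mu\downarrow0$, for all such utilities and all smooth positive discount functions.

Theorem \ref{main} shows that this exponent is attained. Suppose that the discount rate has a nonzero derivative at delay zero. Then, for any horizon and any utility of consumption,
\[
\|F_1\|=\mu^{-1/3+o(1)}
\]
for an open and dense set of terminal utilities, in the topology of locally uniform convergence. A concrete case is hyperbolic discounting, logarithmic utility of consumption and terminal utility $x^p/p$ with $p$ close to $1$. As the stock becomes a fair bet, this investor's largest positions grow without bound. For a Sobolev-type norm we obtain upper and lower bounds of exactly the same order.

The starting point is that the equations of \cite{EP}, written in the variable of \cite{Mbo}, are those of a pressureless gas with sources. The density is a weighted risk tolerance, the velocity is the weighted discount rate up to a constant, and the viscosity is half the squared Sharpe ratio. Without viscosity such a gas concentrates into point masses \cite{BG,ERS}. Our upper bound uses an interaction functional in the spirit of Bony \cite{Bon} and Planchon and Vega \cite{PV}. The lower bound uses a martingale identity, which plays the part of the convex hull formula for sticky particles \cite{BG,ERS}, and an induction on time scales. To our knowledge the link with gas dynamics and both bounds are new.

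\medskip
{\bf Organization of the paper}

Section 2 sets out the model. Section 3 describes the equilibrium for a fixed premium. Section 4 states the results for a vanishing premium, and Section 5 concludes. The proofs are in the Appendix.

\section{The model and problem formulation}

\subsection{Financial Market}
There is a savings account with rate $r\ge0$ and a stock with instantaneous return $(r+\mu)\,dt+\sigma\,dB_t$, where $B$ is a Brownian motion. The horizon $T<\infty$, the rate $r$ and the volatility $\sigma>0$ are fixed. The excess return satisfies $0<\mu\le\sigma$. We write
\[
\theta=\mu/\sigma,\qquad D=\theta^2/2,
\]
and denote by $\tilde\E$ the expectation under the risk-neutral measure.

\subsection{Investment-consumption policies and wealth processes}
A policy $F=(F_1,F_2)$ gives the amount in the stock and the flow of consumption as functions of time and wealth. Wealth then solves
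\begin{equation}\label{wealth}
d\bar X_t=[r\bar X_t+\mu F_1(t,\bar X_t)-F_2(t,\bar X_t)]\,dt+\sigma F_1(t,\bar X_t)\,dB_t .
\end{equation}
We require a pathwise unique positive solution from every initial point.

\subsection{Utility Function}
Let $\U$ be the set of smooth functions $U$ on $(0,\infty)$ such that $U'>0$ and $-xU''(x)/U'(x)$ lies between two positive constants, which may depend on $U$. We give $\U$ the topology of locally uniform convergence. The utilities $U$ of consumption and $\hat U$ of terminal wealth belong to $\U$. Put
\[
\tilde U(y)=\sup_{c>0}[U(c)-cy],\qquad I(z)=(U')^{-1}(e^{-z}),\qquad \varphi(z)=U(I(z)),
\]
and define $\hat I,\hat\varphi$ from $\hat U$ in the same way. The ratio $I'/I$ lies between two positive constants, and $\varphi'=e^{-z}I'>0$. In particular $I,I',\varphi,\varphi'$ grow at most exponentially.

\subsection{Discount Function}
The discount function $h$ is smooth and positive on $[0,T]$, with $h(0)=1$. Its discount rate is $\gamma=-h'/h$. The lower bounds will require $\gamma'(0)\ne0$. We have $\gamma'(0)<0$ for the hyperbolic functions $(1+at)^{-b}$ with $a,b>0$. The same holds for proper convex combinations of two distinct exponentials (type I in \cite{EP}). We have $\gamma'(0)>0$ for $(1+at)e^{-bt}$ with $a>0$ (type II).

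\subsection{Objective}
The decision-maker at time $t$ with wealth $x$ values the policy $F$ at
\begin{equation}\label{IE}
v(t,x)=\E_{t,x}\Big[\int_t^Th(s-t)U(F_2(s,\bar X_s))\,ds+h(T-t)\hat U(\bar X_T)\Big].
\end{equation}
A deviation consists of bounded progressively measurable proportions of wealth to be invested and consumed, the second bounded away from zero. Let $v^\epsilon(t,x)$ be her expected utility if a given deviation is used on $[t,t+\epsilon]$ and the feedback $F$ afterwards. Following \cite{EP}, $F$ is an {\em equilibrium policy} if
\[
\liminf_{\epsilon\downarrow0}\frac{v(t,x)-v^\epsilon(t,x)}{\epsilon}\ge0
\]
for all $t<T$, all $x>0$ and all deviations. Our objective is the size of $F_1$ as $\mu\downarrow0$.

\section{Fixed Risk Premium}

\subsection{The Equilibrium}
Let $w$ and $g$ be defined as in \eqref{IE}, with $h$ replaced by $-h'$ and by $h''$ respectively. The equilibrium equation is
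\begin{equation}\label{HJB}
v_t+rxv_x+DRv_x+\tilde U(v_x)=w,\qquad R=-\frac{v_x}{v_{xx}},
\end{equation}
and the associated policy is
\begin{equation}\label{FOC}
F_1=\frac{\mu}{\sigma^2}R,\qquad F_2=(U')^{-1}(v_x).
\end{equation}

\begin{definition}
A function $v$ is a {\em regular solution} if:
\begin{itemize}
\item $v$ and $v_x$ are continuous on $[0,T]\times(0,\infty)$;
\item for $t<T$ both are $C^{1,2}$, $v_{xx}<0$, and $v_x(t,\cdot)$ has range $(0,\infty)$;
\item \eqref{FOC} defines a policy for which \eqref{IE} converges absolutely, and \eqref{IE}, \eqref{HJB} hold.
\end{itemize}
\end{definition}

As in \cite{Mbo}, we use the variables and the weighted discount rate
\[
\tau=T-t,\qquad z=-\log v_x(t,x),\qquad \rho=w_x/v_x .
\]
Let $X,V,W,G$ denote $x,v,w,g$ as functions of $(\tau,z)$, and put
\[
Q=V_z,\qquad u=\rho-r-D .
\]
The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $\mu$.

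\begin{proposition}\label{exist}
There is exactly one regular solution, and its policy is an equilibrium. The functions $X,V,W,Q,\rho$ are $C^{1,2}$ on $[0,T]\times\R$, and
\[
Q>0,\qquad R=X_z=e^zQ,\qquad \min\gamma\le\rho\le\max\gamma,\qquad |G_z|\lesssim Q .
\]
The process $Z_t=-\log v_x(t,\bar X_t)$ solves $dZ_t=-u\,dt+\theta\,dB_t$, and
\begin{equation}\label{budget}
X(\tau,z)=\tilde\E\Big[e^{-r\tau}\hat I(Z_T)+\int_t^Te^{-r(s-t)}I(Z_s)\,ds\;\Big|\;Z_t=z\Big].
\end{equation}
\end{proposition}

For $\hat U=U$ the construction is due to Mbodji \cite{Mbo}. Appendix A gives a short proof of the version we need. From now on $F$ is this equilibrium.

The drift of $Z$ is bounded uniformly in $\mu$. Hence a compact set of wealth levels corresponds to a bounded set of values of $z$, uniformly in $t$ and $\mu$. On such a set $v,w,g$ are bounded and Lipschitz in $x$, again uniformly.

\subsection{A Pressureless Gas}
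Define
\[
Lf=f_\tau+uf_z-Df_{zz},\qquad L^*q=q_\tau+(uq)_z-Dq_{zz}.
\]
In the variables $(t,x)$ the operator $-L$ is the generator of equilibrium wealth,
\[
\LL=\partial_t+(rx-F_2)\partial_x+\mathcal G,\qquad \mathcal G=2DR\,\partial_x+DR^2\partial_{xx}.
\]
The definitions of $v$ and $w$ give
\begin{equation}\label{VW}
LV=\varphi-W,\qquad LW=\gamma(0)\varphi-G.
\end{equation}
Since $W_z=\rho Q$, differentiation in $z$ yields
\begin{equation}\label{gas}
\begin{aligned}
Q_\tau+(Qu)_z&=DQ_{zz}+\varphi'-\rho Q,\\
(Qu)_\tau+(Qu^2)_z&=D(Qu)_{zz}+(\gamma(0)-r-D)\varphi'+(r+D)\rho Q-G_z .
\end{aligned}
\end{equation}
These are the balance laws of mass and momentum for a pressureless gas with viscosity $D$. The sources are locally $O(1+Q)$. For types I and II, $G$ is a linear combination of $V$ and $W$, and the system is closed.

A {\em riskless path} is a solution of $\bar x'=r\bar x-F_2(t,\bar x)$. It is the wealth of an agent who consumes by the equilibrium rule and holds no stock. The effect of holding the stock on the drift of $w$ is measured by
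\begin{equation}\label{Pi}
\Pi=-\mathcal Gw=-DQ(\rho_z+\rho)=-D(\LL Q+\varphi').
\end{equation}
The second equality follows from $w_x=\rho v_x$, and the third from \eqref{gas}. The term $-DQ\rho_z$ is a viscous stress, and we call $\Pi$ the {\em stress}.

\section{Vanishing Risk Premium}

Fix a compact interval $\K\subset(0,\infty)$ of positive length. Besides \eqref{norm} we use
\[
\mathcal E=\int_0^T\!\!\int_\K\big(F_1^3+F_1(\partial_xF_1)^2\big)\,dx\,dt .
\]
If $h$ is exponential, then $u$ is constant, $Q$ is locally bounded uniformly in $\mu$, and $\|F_1\|=O(\mu)$.

\subsection{General Discount Function}

\begin{theorem}\label{upper}
For all $U,\hat U\in\U$ and every discount function,
\[
\|F_1\|\lesssim\mu^{-1/3}\qquad\text{and}\qquad\mathcal E\lesssim\mu^{-1}.
\]
\end{theorem}

The proof is in Appendix B.

\subsection{Non-constant Discount Rate}
The following is our main result.

\begin{theorem}\label{main}
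Assume $\gamma'(0)\ne0$ and let $U\in\U$. There is an open dense set $\mathcal O\subset\U$ such that, for every $\hat U\in\mathcal O$:
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{\mu\downarrow0}\frac{\log\|F_1\|}{\log(1/\mu)}=\frac13$;
\item[(b)] $\mu\,\mathcal E$ lies between two positive constants for all small $\mu$;
\item[(c)] there are an initial time $t<T$ and an interval of initial wealth levels in $\K$ from which $\liminf_{\mu\downarrow0}\operatorname{Var}\bar X_T>0$.
\end{enumerate}
If $\gamma'(0)<0$, then $\mathcal O$ contains $x^p/p$ for all $p<1$ close enough to $1$.
\end{theorem}

\begin{remark}
The exponent can be guessed from \eqref{Pi}. On a wealth interval where $R$ is large, $v_x$ is almost constant and one expects $\Pi\approx-D^2v_xR^2R_{xx}$. A stress of order one then needs $R$ of order $D^{-2/3}$, which makes $F_1$ of order $\mu^{-1/3}$. This heuristic is not used in the proofs.
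\end{remark}

The proof has two parts. The first produces a stress of order one when $\hat U$ is nearly affine on an interval. Let $\iota=1$ if $\gamma'(0)<0$ and $\iota=-1$ if $\gamma'(0)>0$. Fix $x_1<x_2$ in $\K$, $z_0\in\R$ and $\lambda>0$. We call $\hat U$ {\em $\delta$-flat} if
\begin{equation}\label{flat}
\begin{gathered}
\hat I(z_0-\delta)<x_1,\qquad \hat I(z_0+\delta)>x_2,\qquad \hat I(z_0-\iota\delta)<2x_2,\\
|\hat I(z_0-\iota\delta)-\hat I(z_0-\iota\lambda)|<\delta .
\end{gathered}
\end{equation}

\begin{proposition}\label{stress}
Assume $\gamma'(0)\neq0$, and fix $U\in\U$ and $x_1,x_2,z_0,\lambda$ as above. There is $\delta>0$ such that every $\delta$-flat $\hat U\in\U$ satisfies {\rm(b)} and {\rm(c)} of Theorem \ref{main}. Moreover, there are a nonnegative $\chi\in C_c^\infty(0,T)$ and riskless paths $\bar x=\bar x^\mu$ such that
\[
\liminf_{\mu\downarrow0}\int\chi(t)\Pi(t,\bar x(t))\,dt>0 .
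\]
The paths are defined on a fixed open interval containing the support of $\chi$, and stay in a fixed compact subset of the interior of $\K$.
\end{proposition}

The proof is in Appendix C. The second part holds for all preferences. It says that positions of a smaller order cannot sustain a stress.

\begin{theorem}\label{rigid}
Let $U,\hat U\in\U$, let $h$ be any discount function, and let $\epsilon>0$. Suppose that $\|F_1\|\le\mu^{-1/3+\epsilon}$ along a sequence $\mu\downarrow0$. Let $\chi\in C_c^\infty(0,T)$ be nonnegative. Let $\bar x=\bar x^\mu$ be riskless paths, defined on a fixed open interval containing the support of $\chi$, that stay in a fixed compact subset of the interior of $\K$. Then, along that sequence,
\[
\limsup\int\chi(t)\Pi(t,\bar x(t))\,dt\le0 .
\]
\end{theorem}

The proof is in Appendix D. Appendix E deduces Theorem \ref{main}.

\section{Concluding Remarks}

With a common CRRA utility, lack of commitment changes consumption and leaves the portfolio alone. Theorem \ref{main} shows that this separation is fragile. If $\gamma'(0)\ne0$, an arbitrarily small locally uniform change of the terminal utility turns a position of order $\mu$ into one of order $\mu^{-1/3+o(1)}$. Theorem \ref{upper} shows that no preferences in our class give a larger exponent in the norm \eqref{norm}.

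Several questions are left open. We have not removed the $o(1)$ in (a), although (b) has no such loss. We do not know whether the lower bound is generic in a $C^2$ topology, or under the restriction $\hat U=U$. Nor do we prove that the law of wealth converges as $\mu\downarrow0$.

\section{Appendix}

\noindent{\bf A Proof of Proposition \ref{exist}}
\medskip

Here $D$ is fixed. For a family $f=(\hat f,(f^s)_{0\le s\le\tau})$ of functions of $(\tau,z)$ and a kernel $k$, write
\[
\langle k,f\rangle=k(\tau)\hat f+\int_0^\tau k(\tau-s)f^s\,ds .
\]

{\em Existence.} Consider the system
\begin{equation}\label{fix}
\begin{gathered}
L^*\hat q=L^*q^s=0,\qquad \hat q(0,\cdot)=\hat\varphi',\qquad q^s(s,\cdot)=\varphi',\\
u=u[q]=\frac{\langle-h',|q|\rangle}{\langle h,|q|\rangle}-r-D,
\end{gathered}
\end{equation}
where the ratio is read as $\gamma(0)$ if the denominator vanishes. At each $(\tau,z)$, $u[q]$ is bounded and
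\[
|u[q]-u[q']|\,\langle1,|q|\rangle\le C\langle1,|q-q'|\rangle .
\]
So $q\mapsto u[q]q$ is globally Lipschitz for the norm $\langle1,|q|\rangle$. Write \eqref{fix} in Duhamel form with the heat semigroup. For a large $k_0$ use the distance
\[
d(\tau)=\int\langle1,|q-q'|\rangle e^{-k_0|z|}\,dz .
\]
One iteration replaces $d(\tau)$ by at most $C_D\int_0^\tau(\tau-s)^{-1/2}d(s)\,ds$. Picard iteration therefore gives a unique solution on $[0,T]$.

With $u$ known, each component solves a linear equation with bounded drift and smooth positive data. It is positive, grows at most exponentially, and is locally H\"older continuous, uniformly in $s$. Hence $u$ is locally H\"older continuous. Two applications of the local Schauder estimates make the components and $u$ first $C^{1+\alpha}$ and then $C^{2+\alpha}$ in the parabolic sense.

Let $dZ=-u\,dt+\theta\,dB$, and set
\begin{equation}\label{fs}
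f^s(\tau,z)=\E[\varphi(Z_{T-s})\mid Z_{T-\tau}=z],\qquad
\hat f(\tau,z)=\E[\hat\varphi(Z_T)\mid Z_{T-\tau}=z].
\end{equation}
Then $Lf=0$, and $f_z=q$ by linear uniqueness. Define
\[
V=\langle h,f\rangle,\qquad W=\langle-h',f\rangle,\qquad G=\langle h'',f\rangle,\qquad \rho=u+r+D .
\]
This gives \eqref{VW}, $W_z=\rho Q$, and the bounds on $\rho$ and $G_z$.

Define $X$ by \eqref{budget}. The risk-neutral drift of $Z$ is $-u-2D$, so $LX+2DX_z+rX=I$. Using $L^*Q=\varphi'-\rho Q$, we see that $X_z$ and $e^zQ$ both solve
\[
L^*R+2DR_z+rR=I',\qquad R(0,\cdot)=\hat I' .
\]
They are therefore equal. By \eqref{budget}, $X(\tau,\cdot)$ is an increasing bijection from $\R$ to $(0,\infty)$. Put $v(t,X(\tau,z))=V(\tau,z)$. Then $v_x=e^{-z}$ and $R=X_z$. By It\^o's formula, $X(T-t,Z_t)$ solves \eqref{wealth} for the policy \eqref{FOC}, whose coefficients are locally Lipschitz in $x$. Thus \eqref{IE} holds, and $LV=\varphi-W$ is \eqref{HJB}.

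{\em Equilibrium.} The functions $v,v_x,w$ and \eqref{fs} are bounded by powers of $x+1/x$. Let $c_s$ and $X_s$ be consumption and wealth under a deviation. Expanding $h$ gives
\[
v^\epsilon(t,x)=\E\Big[\int_t^{t+\epsilon}U(c_s)\,ds+(v-\epsilon w)(t+\epsilon,X_{t+\epsilon})\Big]+O(\epsilon^2).
\]
The left side of \eqref{HJB} is the maximum, over all controls, of the drift of $v$ plus current utility. Hence
\[
v^\epsilon(t,x)-v(t,x)\le\E\int_t^{t+\epsilon}[w(s,X_s)-w(t+\epsilon,X_{t+\epsilon})]\,ds+O(\epsilon^2)=o(\epsilon).
\]

{\em Uniqueness.} Let $v$ be any regular solution. By \eqref{HJB}, $w$ is $C^1$ in $x$ for $t<T$. Wealth paths do not cross and $F_2$ increases with $x$, so the expected utility of each future date is nondecreasing in $x$. It follows that $\min\gamma\le w_x/v_x\le\max\gamma$. Differentiating \eqref{HJB} gives $\LL v_x=(\rho-r)v_x$, and so $dZ=-u\,dt+\theta\,dB$ with $u$ bounded. By the It\^o--Krylov formula, the functions \eqref{fs} are the Duhamel solutions of $Lf=0$. Their $z$-derivatives then solve \eqref{fix}. This determines $V$. Finally $X_z=e^zV_z$ and $X(\tau,-\infty)=0$ determine $X$, and hence $v$. \hfill$\square$

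\bigskip
\noindent{\bf B Proof of Theorem \ref{upper}}
\medskip

We have $L^*(fq)=fL^*q+qLf-2Df_zq_z$ and $LQ=L^*Q-\rho_zQ$. Together with \eqref{VW} and its derivative, these give, on bounded sets of $z$,
\begin{align*}
L^*(VW_z-WV_z)&=-2DQ^2\rho_z+O(1+Q),\\
L^*(Q^2)&=-Q^2\rho_z-2DQ_z^2+O(Q+Q^2).
\end{align*}
The terms in $\rho_z$ cancel in the combination $\Theta=VW_z-WV_z-2DQ^2$:
\begin{equation}\label{interaction}
L^*\Theta=4D^2Q_z^2+O(1+Q+DQ^2).
\end{equation}

Let $\psi(z)\in[0,1]$ be a smooth cutoff, independent of $\mu$, equal to one on the values of $z$ that correspond to $\K$. Put $m(\tau)=\max_z\psi^2Q$. The integral of $Q$ over the support of $\psi$ is bounded, because $Q=V_z>0$ and $V$ is bounded there.

Multiply \eqref{interaction} by $\psi^4$ and integrate by parts. At $\tau=0$ the function $\Theta$ is bounded, and at $\tau=T$ it is at most $CQ$. The first two derivatives of $\psi^4$ are $O(\psi^2)$. Therefore
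\begin{equation}\label{H1}
D^2\iint\psi^4Q_z^2\lesssim1+D\iint\psi^2Q^2\lesssim1+D\int_0^Tm\,d\tau .
\end{equation}
The inequality $\|f\|_\infty^3\le C\|f\|_1\|f'\|_2^2$, applied to $\psi^2Q$, gives $m^3\lesssim\int\psi^4Q_z^2\,dz+m$. Hence
\[
D^2\int_0^Tm^3\,d\tau\lesssim1+D\int_0^Tm\,d\tau\lesssim1+\Big(D^2\int_0^Tm^3\,d\tau\Big)^{1/3}.
\]
So $D^2\int m^3$ is bounded, and so is the left side of \eqref{H1}. Both assertions follow from $F_1=\theta e^zQ/\sigma$ and $RR_x^2\,dx=R_z^2\,dz$. \hfill$\square$

\medskip
We record a consequence, valid for every compact wealth interval:
\begin{equation}\label{small}
\int_0^TD\max_\K R\,dt\lesssim D^{1/3}.
\end{equation}

\bigskip
\noindent{\bf C Proof of Proposition \ref{stress}}
\medskip

We treat $\iota=1$ and give the changes for $\iota=-1$ at the end. We work on $0\le\tau\le T_0$, with $T_0$ small, and take $\delta=T_0^6$. In this appendix constants do not depend on $T_0$, on $D$, or on the $\delta$-flat function $\hat U$. All inequalities are asserted for $D$ small, once $T_0$ and $\hat U$ are fixed, and $o(1)$ refers to $D\to0$.

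\medskip
{\em Step 1: a moving frame.} Put $z_1=z_0-\iota\delta$ and
\[
a(\tau)=z_1+\int_0^\tau(\gamma(s)-r)\,ds,\qquad \zeta=z-a(\tau).
\]
The curve $z=a(\tau)$ is the one followed without risk by an agent whose terminal utility is affine with slope $e^{-z_1}$. With $f^s$ as in \eqref{fs}, define
\[
k(\tau,s)=h(\tau-s)[\gamma(\tau-s)-\gamma(\tau)],\qquad
\tilde f^s=f^s-\varphi(a(s)),\qquad
n=-\int_0^\tau k\tilde f^s\,ds .
\]
Then $n=\gamma(\tau)V-W$ up to a function of $\tau$. Since $\gamma'(0)<0$, we have $s\lesssim k\lesssim s$ and $|k_\tau|\lesssim s$. Thus
\[
P:=-n_\zeta=(\rho-\gamma(\tau))Q\qquad\text{satisfies}\qquad 0\le P\lesssim T_0Q .
\]
In the variables $(\tau,\zeta)$,
\[
L=\partial_\tau+(P/Q-D)\partial_\zeta-D\partial_{\zeta\zeta}.
\]
Consequently, apart from the term $Dt+\theta B_t$, the process $\zeta_t=Z_t-a(T-t)$ is nonincreasing. Its total decrease is at most $C_0T_0^2$, for a constant $C_0\ge1$.

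For $|\zeta|\le2C_0T_0^2$ it follows that $|\tilde f^s|\lesssim T_0^2$ and $\tilde f^s\le C\zeta^+-c\zeta^-+o(1)$. Hence
\begin{equation}\label{n1}
|n|\lesssim\tau^2T_0^2,\qquad n\ge c\tau^2\zeta^--CT_0^2\zeta^+-o(1).
\end{equation}
Also $Ln=-k(\tau,\tau)[\varphi(z)-\varphi(a(\tau))]-\int_0^\tau k_\tau\tilde f^s\,ds$. In the same range this gives
\begin{equation}\label{n2}
|Ln|\lesssim T_0|\zeta|+T_0^4,\qquad\text{and}\qquad Ln\ge-Cn-o(1)\ \text{ if }\zeta\le0 .
\end{equation}

\medskip
{\em Step 2: $n$ is not small near $\zeta=0$.} Let $N(\zeta)=\int_0^{T_0}n(\tau,\zeta)\,d\tau$. We claim that there is $c_1>0$ such that
\begin{equation}\label{Nlow}
\liminf_{D\to0}N(\zeta_*)\ge c_1T_0^5\qquad\text{for every $\zeta_*<0$ close to $0$.}
\end{equation}

Put
\[
\tilde V=h(\tau)[\hat f-\hat\varphi(z_1)]+\int_0^\tau h(\tau-s)\tilde f^s\,ds,
\]
so that $\tilde V_\zeta=Q$. On $-T_0^2\le\zeta\le0$, the last condition in \eqref{flat} gives $\hat f-\hat\varphi(z_1)=O(\delta)$. There we have $\tilde V=O(T_0^3)$ and $L\tilde V=O(T_0^2)$. In particular
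\begin{equation}\label{mass}
\int_0^{T_0}\!\!\int_{-T_0^2}^0Q\,d\zeta\,d\tau\lesssim T_0^4 .
\end{equation}
Let $\psi(\zeta)\ge0$ be smooth with compact support in $(-T_0^2,0)$. Up to terms that carry a factor $D$, we have $L\tilde V=\tilde V_\tau+P$ and $Ln=n_\tau-P^2/Q$. Those terms are $o(1)$ after integration by parts against $\psi$. Test the first expression with $\psi$, and the second with $(1-\tau/T_0)\psi$ using \eqref{n2}. We get
\begin{align}
\int_0^{T_0}\!\!\int\psi P&\lesssim T_0^3\int\psi+o(1),\label{flux}\\
\int_0^{T_0/2}\!\!\int\psi\frac{P^2}{Q}&\lesssim\frac1{T_0}\int\psi N+o(1).\label{kinetic}
\end{align}

Let $\epsilon_j=b^jT_0^2$, where the constant $b<1/4$ and an integer $m$ are chosen below. Suppose that $-\epsilon_{m+2}<\zeta_*<0$ and that $N(\zeta_*)\le T_0^3\epsilon_{m+1}$ along a sequence $D\to0$. By \eqref{flux},
\[
N(-\epsilon)\lesssim T_0^3\epsilon\qquad\text{for }\epsilon_{m+1}\le\epsilon\le2\epsilon_1 .
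\]
Consider the rectangles $\mathcal R_j=(0,T_0/2)\times(-\epsilon_j,-\epsilon_{j+1})$, $1\le j\le m$. By \eqref{n1},
\[
\iint_{\mathcal R_j}P=\int_0^{T_0/2}[n(\tau,-\epsilon_j)-n(\tau,-\epsilon_{j+1})]\,d\tau\ge(c-Cb)T_0^3\epsilon_j-o(1).
\]
Fix $b$ so that $Cb\le c/2$. Since $N$ is nonincreasing, \eqref{kinetic} gives $\iint_{\mathcal R_j}P^2/Q\lesssim T_0^2\epsilon_j^2$. By the Cauchy--Schwarz inequality, $\iint_{\mathcal R_j}Q\gtrsim T_0^4$, with a constant independent of $j$ and $m$. For a large constant $m$ this contradicts \eqref{mass}. So \eqref{Nlow} holds with $c_1=b^{m+1}$.

\medskip
{\em Step 3: the gain over the riskless plan.} Replace wealth by
\[
y=e^{r\tau}x-\int_0^\tau e^{rs}I(a(s))\,ds .
\]
By \eqref{budget},
\begin{equation}\label{y}
y=\tilde\E\Big[\hat I(Z_T)+\int_0^\tau e^{rs}\big(I(Z_{T-s})-I(a(s))\big)\,ds\Big].
\end{equation}
Step 1 and \eqref{flat} show that $y<x_1$ at $\zeta=0$ and $y>x_2$ at $\zeta=2C_0T_0^2$. Thus $0\le\zeta\le2C_0T_0^2$ whenever $y\in[x_1,x_2]$. Define
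\[
\Lambda(\tau,y)=\frac1{h(\tau)}\Big[v-\int_0^\tau h(\tau-s)\varphi(a(s))\,ds\Big]-\hat\varphi(z_1)-e^{-z_1}\big(y-\hat I(z_1)\big).
\]
It is concave in $y$. Differentiating and using \eqref{HJB}, we find
\begin{equation}\label{Lam}
\Lambda_y=e^{-z_1}(e^{-\zeta}-1),\qquad h(\tau)\Lambda_\tau=n+DQ+\mathcal B,
\end{equation}
where $\mathcal B=\tilde U(e^{-z})+e^{-z}I(a(\tau))-\varphi(a(\tau))$ satisfies $0\le\mathcal B\lesssim\zeta^2$.

Let $\K_1\supset\K_2\supset\K_3$ be the intervals concentric with $[x_1,x_2]$ that have $3/4$, $1/2$ and $1/4$ of its length. On $[x_1,x_2]$ we have $\Lambda(0,\cdot)=O(\delta)$. By \eqref{n1}, \eqref{small} and \eqref{Lam}, $|\Lambda|\lesssim T_0^5$ there for all $\tau\le T_0$. Concavity bounds $\Lambda_y$ on $\K_1$, and so
\begin{equation}\label{thin}
0\le\zeta\lesssim T_0^5\qquad\text{for }y\in\K_1 .
\end{equation}
Inserting this in \eqref{n1} and \eqref{Lam} gives $\Lambda\ge-CT_0^6$ on $\K_1$.

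Now follow the curve $y_*(\tau)$ on which $\zeta=\zeta_*$. It lies in $[-C,x_1]$. On it $\Lambda_y$ is a constant $\beta=O(|\zeta_*|)$, and
\[
\frac d{d\tau}[\Lambda(\tau,y_*)-\beta y_*]\ge \frac{n(\tau,\zeta_*)}{h(\tau)} .
\]
At $\tau=0$ the bracket is the maximum of $\Lambda(0,y)-\beta y$, so it is at least $-\beta\hat I(z_1)$. Also $n(\tau,\zeta_*)\ge-o(1)$. Taking $\zeta_*$ close to $0$ and using \eqref{Nlow}, we get $\Lambda(T_0,y_*(T_0))\gtrsim T_0^5$. Concavity between this point and the right end of $\K_1$ yields, for $T_0$ small,
\begin{equation}\label{gain}
\Lambda(T_0,y)\gtrsim T_0^5\qquad\text{for }y\in\K_2 .
\end{equation}

\medskip
{\em Step 4: the stress.} Consider a curve with $y(T_0)\in\K_3$ that is either a riskless path or a level line of $y$. On a riskless path $dy/d\tau=e^{r\tau}(I(z)-I(a(\tau)))$. By \eqref{thin}, in both cases $dy/d\tau=O(T_0^5)$ and $y$ stays in $\K_2$. Since $x=y+O(T_0)$, wealth stays in a fixed compact subset of the interior of $\K$. Integrating \eqref{Lam} along the curve and using \eqref{gain}, we obtain
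\[
\int_0^{T_0}\frac nh\,d\tau\gtrsim T_0^5 .
\]
Since $\mathcal Gv=DQ$, we have $\mathcal Gn=\Pi+\gamma(\tau)DQ$. Along the curve, by \eqref{n2} and \eqref{thin},
\[
\frac{dn}{d\tau}=Ln+\mathcal Gn+O(T_0^5)=\Pi+O(T_0^4+DQ).
\]
Let $\chi_0(\tau)=\int_\tau^{T_0}ds/h(s)$. Choose $\chi\in C_c^\infty(0,T_0)$ with $0\le\chi\le\chi_0$ and $\int|\chi'-\chi_0'|\tau^2\,d\tau\le T_0^4$. By \eqref{n1} and \eqref{small},
\begin{equation}\label{positive}
\int\chi\Pi\,d\tau=-\int\chi'n\,d\tau+O(T_0^6)=\int_0^{T_0}\frac nh\,d\tau+O(T_0^6)\gtrsim T_0^5 .
\end{equation}
For riskless paths this is the last assertion of the Proposition.

\medskip
{\em Step 5: assertion {\rm(b)}.} Average \eqref{positive} over the level lines of $y$. This gives a smooth $\Psi(t,x)$, independent of $D$ and compactly supported in the interior of $[0,T]\times\K$, with $\liminf\iint\Psi\Pi\,dx\,dt>0$. By \eqref{Pi},
\begin{align*}
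\iint\Psi\Pi={}&D\iint\Big(Q\big[\Psi_t+((rx-F_2)\Psi)_x\big]-\Psi\varphi'\Big)\\
&+D^2\iint\big[(\Psi R^2)_x-2\Psi R\big]Q_x .
\end{align*}
The first term tends to zero, by \eqref{small} and $Q\,\partial_xF_2=\varphi'$. Since $Q_x=e^{-z}(R_x-1)$, the second is at most
\[
C_\Psi D^2\int_0^T\!\!\int_\K(1+R^3+RR_x^2)\,dx\,dt .
\]
Thus $\liminf\mu\,\mathcal E>0$. The upper bound is in Theorem \ref{upper}.

\medskip
{\em Step 6: assertion {\rm(c)}.} Start at $\tau=T_0$ with $y\in\K_3$. In \eqref{y} we may replace $\tilde\E$ by $\E$ at a cost $o(1)$. Insert \eqref{IE} and \eqref{y} in the definition of $\Lambda$, and use the concavity inequality
\[
\hat\varphi(z)-\hat\varphi(z_1)\le e^{-z_1}(\hat I(z)-\hat I(z_1)).
\]
This gives $\Lambda\lesssim T_0\,\E\sup_t|\zeta_t|+o(1)$. By \eqref{gain}, \eqref{thin} and the near monotonicity of $\zeta_t$, we get $\E\zeta_T^-\gtrsim T_0^4$. The total decrease of $\zeta_t$ is $O(T_0^2)$, so $\PP(\zeta_T<0)\gtrsim T_0^2$. On this event $\bar X_T<x_1$. On the other hand, \eqref{y} gives $\E\bar X_T=y+O(T_0^3)\in\K_2$. Hence $\operatorname{Var}\bar X_T\gtrsim T_0^2$.

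\medskip
{\em The case $\iota=-1$.} Put $\zeta=a(\tau)-z$, and change the signs of $k$, $\tilde f^s$ and $\tilde V$. The function $n$ is unchanged, and $P=-n_\zeta=(\gamma(\tau)-\rho)Q\ge0$. The term $D\partial_\zeta$ in $L$ changes sign, as does the bracket $\varphi(z)-\varphi(a(\tau))$ in $Ln$. All the estimates of Steps 1 and 2 stay the same. In the remaining steps $\Lambda_y=e^{-z_1}(e^{\zeta}-1)$, and left and right are exchanged. The curve $y_*$ now lies in $[x_2,2x_2+C]$, by the last two conditions in \eqref{flat}. \hfill$\square$

\bigskip
\noindent{\bf D Proof of Theorem \ref{rigid}}
\medskip

We show that a stress present on one time scale must be present on a shorter one. Repeating this leads to a contradiction.

All times lie in a fixed compact subinterval of $(0,T)$ on which $\bar x$ is defined and whose interior contains the support of $\chi$. The number $D$ is small. For $\kappa\in(0,1/100)$ and a time interval $J$, put
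\[
A(t)=D^{2\kappa-2/3}+\max_\K R(t,\cdot),\qquad
\nu(J)=D^{2-6\kappa}\int_JA^3,\qquad
\alpha(J)=\int_JDA^2 .
\]
By hypothesis we can fix $\kappa$ so that $|J|\le\nu(J)\lesssim1$. Write $\av_J$ for the average over $J$. H\"older's inequality and the lower bound on $A$ give
\begin{equation}\label{holder}
\int_JDA\lesssim D^{1/3}|J|^{2/3},\qquad D^{4\kappa-1/3}|J|\le\alpha(J)\lesssim D^{4\kappa-1/3}|J|^{1/3},
\end{equation}
and $\alpha(J)\av_J(DA)\le D^{6\kappa}\nu(J)$. Therefore
\begin{equation}\label{key}
\alpha(J)\ge D^{2\kappa}\quad\Longrightarrow\quad |J|\gtrsim D^{1-6\kappa}\ \text{ and }\ \av_J(DA)\le D^{4\kappa}\nu(J).
\end{equation}

Put $\Delta_*=D^{1-5\kappa}$. Call an event {\em negligible} if its probability is $O(D^{100})$. There is a constant $M$ such that, in a time $\Delta\ge\Delta_*$, the process $Z$ moves by at most $M\Delta$ outside a negligible event. This holds under both the physical and the risk-neutral measure.

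\medskip
{\em Step 1: regularity of $z$.} For $x,x'\in\K$, $\Delta_*\le\Delta\le1$ and $|s-t|\le\Delta$, we claim that
\begin{equation}\label{reg}
|z(s,x')-z(t,x)|^2\lesssim\Delta^2+\big|x'-x-(s-t)(rx-F_2(t,x))\big| .
\end{equation}
Let $z=z(t,x)$. Apply the Markov property in \eqref{budget} between the two dates, and use that $X$ increases in $z$. For either order of $s$ and $t$ this gives
\[
X(T-s,z-M\Delta)-C\Delta^2\le x+(s-t)(rx-I(z))\le X(T-s,z+M\Delta)+C\Delta^2 .
\]
Next, for $M\Delta_*\le\ell\lesssim1$ and $z'$ in a bounded set,
\[
V(\tau,z'+3\ell)-V(\tau,z')\gtrsim\ell^2 .
\]
Indeed, each $f^s$ and $\hat f$ is nondecreasing in $z$. For small $\ell$, the dates within the next $\ell/M$ units of time each contribute $\gtrsim\ell$, and larger $\ell$ follow by monotonicity. Since $X_z=e^zV_z$, the same bound holds for $X$. The two displays imply \eqref{reg}.

Let $\bar z(t)$ and $\bar c(t)=I(\bar z(t))$ be the values of $z$ and $F_2$ along a riskless path $\bar x$. If $\beta$ is the oscillation of $\bar z$ over a time $\Delta$, then \eqref{reg} gives $\beta^2\lesssim\Delta^2+\beta\Delta$. Hence $\beta\lesssim\Delta$.

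Consider the parallel lines $x_\xi(t)=\bar x(t)+e^{rt}\xi$. On an interval of length $O(\Delta)$, call $\xi$ {\em admissible} if $|z(t,x_\xi(t))-\bar z(t)|\lesssim\Delta$ at one time. By \eqref{reg} this then holds at all times of the interval. The riskless path through any point of an admissible line stays within $O(\Delta^2)$ of that line.

\medskip
{\em Step 2: a martingale identity.} Define
\begin{gather*}
\Gamma(t)=\int^t[g(s,\bar x(s))-\gamma(0)U(\bar c(s))]\,ds,\qquad
\Omega(t,\xi)=w(t,x_\xi(t))-\Gamma(t),\\
Y(t,\xi)=v(t,x_\xi(t))+\int^t[U(\bar c)-\Gamma]\,ds .
\end{gather*}
The function $Y$ is concave in $\xi$, and $\Omega$ is Lipschitz in $\xi$. By \eqref{HJB} and \eqref{VW},
\begin{equation}\label{Yt}
Y_t=\Omega+O\big(DA+(z-\bar z)^2\big),\qquad \Omega_t(t,0)=\Pi(t,\bar x(t)).
\end{equation}
Put
\begin{align*}
H(t;s,\xi)&=Y(t,\xi)-Y(s,\xi)+(s-t)\Omega(s,\xi),\\
\Phi_t(\xi)&=Y(t,0)+Y_\xi(t,0)\xi-Y(t,\xi).
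\end{align*}
The function $\Phi_t$ is convex and nonnegative, and $\Phi_t(0)=0$.

Start equilibrium wealth at $(s,\bar x(s))$ and write $\bar X_{t'}=x_{\xi_{t'}}(t')$. With $c$ denoting its consumption,
\begin{equation}\label{xi}
d\xi_{t'}=e^{-rt'}\big[(\bar c-c+2DR)\,dt'+\theta R\,dB_{t'}\big].
\end{equation}
While wealth is in $\K$, its quadratic variation over $J$ is at most $2\alpha(J)$.

Let $s,t\in J$, where $D^{10}\le|J|\lesssim\Delta$ and $\Delta\ge\Delta_*$. Let $\eta$ be small. Let $\vartheta\ge s$ be a stopping time with values in $J$ such that $|\xi|\le2\eta$ on $[s,\vartheta]$ outside a negligible event. Then
\begin{equation}\label{mart}
H(t;s,0)=\E\big[H(t;\vartheta,\xi_\vartheta)+\Phi_t(\xi_\vartheta)\big]+O\Big(\eta|J|^2+\Delta^2|J|+\int_JDA\Big).
\end{equation}
Here and below we also stop the process as soon as one of the negligible events occurs. The quantities involved are then bounded, and this costs $O(D^{100})$.

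To prove \eqref{mart}, apply It\^o's formula and \eqref{VW}. The drift of $H(t;t',\xi_{t'})+\Phi_t(\xi_{t'})$ is
\[
U(c)-U(\bar c)-e^{r(t-t')}U'(\bar c(t))\,(c-\bar c-2DR)+(t'-t)\,O(|\xi_{t'}|+|c-\bar c|).
\]
The three numbers $c$, $\bar c=\bar c(t')$ and $\bar c(t)$ differ by $O(\Delta)$. So the drift is $O(\Delta^2+\eta|J|+DA)$, as required.

\medskip
{\em Step 3: $\Omega$ is almost nondecreasing in time.} For $|J|\ge\Delta_*$ define
\[
A^*(t_0)=\sup_{\ell\ge D^{10}}\frac1\ell\int_{[t_0-\ell,t_0]\cap J}DA .
\]
Summing over dyadic $\ell$ shows that $\int_JA^*\lesssim|\log D|\int_JDA$. We claim that for $t<t_0$ in $J$,
\begin{equation}\label{mono0}
\Omega(t,0)\le\Omega(t_0,0)+C|\log D|\big(A^*(t_0)+D^{\kappa/2}\nu(J)\big).
\end{equation}

Write $\Omega(s)=\Omega(s,0)$. Suppose first that $s'-s\ge D^{10}$ and $\alpha([s,s'])\le2D^{2\kappa}$. By \eqref{holder}, the number $\Delta=\max(s'-s,\Delta_*)$ is $O(D^{1/3-2\kappa})$, and so $\Delta^2\le DA$. By \eqref{xi} and the exponential martingale inequality, $|\xi|\le D^{\kappa/2}$ on $[s,s']$ outside a negligible event. Use \eqref{mart} with $t=\vartheta=s'$. Since $\Phi\ge0$, \eqref{Yt} gives
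\begin{equation}\label{easy}
\Omega(s)\le\av_{[s,s']}\Omega+C\big(\av_{[s,s']}(DA)+D^{\kappa/2}(s'-s)\big).
\end{equation}

Cut $[t,t_0]$ from right to left into intervals $J_i=[t_{i+1},t_i]$ with $\alpha(J_i)=D^{2\kappa}$; the last one may be shorter. For $i\ge1$ and $s\in J_i$, let $\bar\Omega(s)=\av_{[s,t_{i-1}]}\Omega$. By \eqref{key} and \eqref{easy},
\[
\Omega(s)\le\bar\Omega(s)+CE_i,\qquad E_i=D^{\kappa/2}\nu(J_i\cup J_{i-1}).
\]
It follows that
\[
\bar\Omega'(s)=\frac{\bar\Omega(s)-\Omega(s)}{t_{i-1}-s}\ge-\frac{CE_i}{t_{i-1}-s}.
\]
Integrate from $s$ to $t_i$ and use $|J_{i-1}|\ge\Delta_*$. This gives
\[
\max_{J_i}\Omega\le\max_{J_{i-1}}\Omega+C|\log D|E_i .
\]
On $J_0$ use the same argument with $\av_{[s,t_0]}\Omega$, for $s\le t_0-D^{10}$. The role of $E_i$ is now played by $A^*(t_0)+D^{\kappa/2}|J|$. For $t_0-D^{10}\le s\le t_0$ we have $\Omega(s)=\E\,\Omega(t_0,\xi_{t_0})+O(D^{10})$, and $|\xi_{t_0}|\le D$ outside a negligible event, by \eqref{holder}. So $\Omega(s)=\Omega(t_0)+O(D)$ there. Adding these bounds proves \eqref{mono0}.

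Estimate \eqref{mono0} holds for every riskless path near $\bar x$. Let $|J|\lesssim\Delta$, and let $\xi$ be admissible with $|\xi|\le2\eta$. Apply \eqref{mono0} to a riskless path through a point of the line $x_\xi$. Its function $\Gamma'$ differs from ours by $O(\eta+\Delta)$. By Step 1,
\begin{equation}\label{mono}
\Omega(t,\xi)\le\Omega(t_0,\xi)+C|\log D|\big(A^*(t_0)+D^{\kappa/2}\nu(J)\big)+C(\eta\Delta+\Delta^2).
\end{equation}

\medskip
{\em Step 4: the first scale.} Define
\[
S(t,\Delta,\xi)=Y(t+\Delta,\xi)-2Y(t,\xi)+Y(t-\Delta,\xi).
\]
Say that $(\Delta,\eta,K)$ is {\em loaded} if $\Delta\ge\Delta_*$ and there are a time $t$ and a number $\N$ such that, with $J=[t-5\Delta,t+5\Delta]$,
\begin{equation}\label{loaded}
\begin{gathered}
\nu(J)\le\N\le2\nu([0,T]),\qquad \av_J(DA)\le D^{2\kappa}\N,\\
S(t,\Delta,\xi)\ge K\Delta\N\quad\text{for }|\xi|\le\eta .
\end{gathered}
\end{equation}

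Suppose, contrary to the Theorem, that $\int\chi\Pi\ge c_0>0$ along a subsequence. By \eqref{Yt}, $\int\chi''Y(\cdot,0)\ge c_0-o(1)$. As $Y$ is bounded, for every small fixed $\Delta_0$ and all small $D$ we have
\[
\int\chi(t)S(t,\Delta_0,0)\,dt\ge c_0\Delta_0^2/2 .
\]
Also $\int\nu([t-5\Delta_0,t+5\Delta_0])\,dt\lesssim\Delta_0$. So some $t$ in the support of $\chi$ satisfies $S(t,\Delta_0,0)\ge2K_0\Delta_0\nu(J)$, where $K_0>0$ depends on neither $\Delta_0$ nor $D$.

Put $\eta_0=\Delta_0^{3/2}$. For $|\xi|\le\eta_0$, \eqref{reg} and \eqref{Yt} give
\[
|S(t,\Delta_0,\xi)-S(t,\Delta_0,0)|\lesssim\Delta_0^{5/2}+D^{1/3}.
\]
Hence $(\Delta_0,\eta_0,K_0)$ is loaded, with $\N=\nu(J)$, once $\Delta_0$ and then $D$ are small.

Fix an integer $m$ with $m^{\kappa/4}\ge400$, and set
\[
(\Delta_k,\eta_k,K_k)=(m^{-k}\Delta_0,\ 400^{-k}\eta_0,\ 400^{-k}K_0).
\]
We shall prove that if the $k$th triple is loaded, then so is the next, with an interval inside the previous one. The required smallness of $\Delta_0$ and $D$ will not depend on $k$. This is a contradiction, since eventually $\Delta_k<\Delta_*$.

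Drop the index $k$. Since $\Delta\ge D$, we have $400^{-k}\ge D^{\kappa/4}$. All errors below are bounded by constant multiples of
\[
\mathsf e=\eta\Delta^2+\Delta^3+D^{\kappa/3}\Delta\N .
\]
Since $\N\ge\Delta$,
\begin{equation}\label{err}
\frac{\mathsf e}{K\Delta\N}\le\frac{2\Delta_0+D^{\kappa/12}}{K_0},\qquad
\frac{\Delta^2}\eta\le\Delta_0^{1/2},\qquad \mathsf e\lesssim\eta\Delta .
\end{equation}
We choose $\Delta_0$ and $D$ so that the first ratio is a sufficiently small multiple of $m^{-2}$.

\medskip
{\em Step 5: stress makes the value function almost affine.} Call $s\in J$ {\em good} if
\[
\int_{s'}^sDA\le D^\kappa\N\,(s-s')\qquad\text{for all }s'\le s\text{ in }J.
\]
The good times are those at which $\int^s(DA-D^\kappa\N)$ equals its running minimum. They form a closed set, on which $A^*\le D^\kappa\N$. On each complementary interval the average of $DA$ is at least $D^\kappa\N$. By \eqref{key}, each such interval has $\alpha<D^{2\kappa}$. By \eqref{loaded}, their total length is at most $D^\kappa|J|$. So we can fix a good time $t_0\in[t+\Delta,t+2\Delta]$.

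For admissible $\xi$, \eqref{Yt} gives, for times in $J$,
\begin{align*}
H(t';s,\xi)&=\int_{t'}^s[\Omega(s,\xi)-\Omega(s',\xi)]\,ds'+O(\mathsf e),\\
S(t',\Delta',\xi)&=\int_{t'-\Delta'}^{t'}[\Omega(s'+\Delta',\xi)-\Omega(s',\xi)]\,ds'+O(\mathsf e).
\end{align*}
With \eqref{mono}, \eqref{loaded} and the bound on $\int_JA^*$, we obtain for admissible $|\xi|\le2\eta$:
\begin{align}
H(t';s,\xi)&\ge-C\mathsf e&&\text{if $t'\le s$ and $s$ is good,}\label{a1}\\
H(t';t_0,\xi)&\ge K\Delta\N-C\mathsf e&&\text{if $t'\le t-\Delta$ and $|\xi|\le\eta$,}\label{a2}\\
S(t',\Delta',\xi)&\ge-C\mathsf e&&\text{if $t'\pm\Delta'\in J$,}\label{a3}\\
\Delta'\,\Omega(t',0)&\le Y(t'+\Delta',0)-Y(t',0)+C\mathsf e&&\text{if $[t',t'+\Delta']\subset J$.}\label{a4}
\end{align}
For \eqref{a2}, note that replacing $\Omega(s'+\Delta,\xi)$ by $\Omega(t_0,\xi)$ shows $S(t,\Delta,\xi)\le H(t';t_0,\xi)+C\mathsf e$.

Start the process at $\xi_s=0$, where $s\in[t-4\Delta,t_0]$. Let $\vartheta_0$ be the smaller of $t_0$ and the exit time from $(-\eta,\eta)$. Let $\vartheta$ be the first good time at or after $\vartheta_0$, and put $\omega(s)=\PP(\vartheta_0=t_0)$.

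The total drift in \eqref{xi} is $O(\Delta^2+D^{1/3})$, which is at most $\eta/100$. The quadratic variation on $[\vartheta_0,\vartheta]$ is at most $2D^{2\kappa}$, while $\eta\ge\eta_0D^{\kappa/4}$. Outside a negligible event, therefore, $|\xi|\le2\eta$ up to $\vartheta$. Also $\xi_\vartheta$ is admissible, because both $Z$ and $\bar z$ move by $O(\Delta)$.

Now \eqref{mart}, \eqref{a1} and \eqref{a2} give
\begin{equation}\label{two}
\E\,\Phi_s(\xi_\vartheta)\lesssim\mathsf e,\qquad
H(t';s,0)\ge\omega(s)K\Delta\N-C\mathsf e\quad\text{for }t'\le\min(s,t-\Delta).
\end{equation}
The first inequality uses $H(s;s,0)=0$.

Suppose that $\omega(s)<1/2$. Then the martingale part of $\xi_\vartheta$ has mean zero and mean absolute value at least $0.49\,\eta$. This has two consequences. First, $\alpha(J)\gtrsim\eta^2$. Second, $\E\,\xi_\vartheta^\pm\ge\eta/5$. By convexity,
\[
\Phi_s(\xi)\ge\Phi_s(\pm\eta/10)\,(10\xi^\pm/\eta-1).
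\]
Taking expectations and using \eqref{two}, we get
\begin{equation}\label{affine}
\Phi_s(\pm\eta/10)\lesssim\mathsf e .
\end{equation}

Taking $t'=s$ in \eqref{two} shows that $\omega(s)<1/2$ for every $s\le t-\Delta$. In particular $\alpha(J)\ge D^{2\kappa}$, and \eqref{key} applies to $J$. Since $\omega(t_0)=1$, the time
\[
t^*=\inf\{s:\omega(s)\ge1/2\}
\]
lies in $[t-\Delta,t_0]$. The functions $\Phi_s$ and $H(t';s,0)$ are continuous in $s$. Therefore \eqref{affine} holds for all $s\in[t-4\Delta,t^*]$, and
\begin{equation}\label{remain}
H(t^*-3\Delta;t^*,0)\ge\tfrac12K\Delta\N-C\mathsf e .
\end{equation}

\medskip
{\em Step 6: the next scale.} Put $\Delta'=\Delta/m$. For $0\le j<3m$ let
\[
s_j=t^*-j\Delta',\qquad S_j=S(s_j,\Delta',0),\qquad J_j'=[s_j-5\Delta',s_j+5\Delta']\subset J,
\]
and $\N_j=\nu(J_j')+\N/m$. By \eqref{a4} at $t^*$ and summation by parts,
\[
H(t^*-3\Delta;t^*,0)\le\sum_{j}(3m-j)S_j+Cm\,\mathsf e .
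\]
With \eqref{remain} and \eqref{err}, this gives $\sum_jS_j^+\ge K\Delta'\N/9$. Almost every point lies in at most ten of the $J_j'$, so $\sum_j\N_j\le13\N$. Hence for some $j$,
\begin{equation}\label{Sj}
S_j\ge\frac{K\Delta'\N_j}{117}\ge\frac{K\Delta\N}{117m^2}.
\end{equation}
By \eqref{err}, $S_j$ is as large a multiple of $\mathsf e$ as we wish.

By \eqref{affine} and convexity, $|\Phi'_{s_j}(\pm\eta/20)|\lesssim\mathsf e/\eta\lesssim\Delta$. Since $Y_\xi(s,\xi)=e^{rs-z}$, the two values $\xi=\pm\eta/20$ are admissible. The function
\[
\xi\longmapsto S(s_j,\Delta',\xi)-2\Phi_{s_j}(\xi)
\]
is concave, being $Y(s_j+\Delta',\xi)+Y(s_j-\Delta',\xi)$ plus an affine function. It equals $S_j$ at $0$. By \eqref{a3} and \eqref{affine} it is at least $-C\mathsf e$ at $\pm\eta/20$. So for $|\xi|\le\eta/40$,
\[
S(s_j,\Delta',\xi)\ge\tfrac12S_j-C\mathsf e\ge\tfrac13S_j\ge\frac K{400}\,\Delta'\N_j .
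\]
Finally, \eqref{key} for $J$ gives, for small $D$, both $\Delta'\ge\Delta_*$ and
\[
\av_{J_j'}(DA)\le mD^{4\kappa}\N\le m^2D^{4\kappa}\N_j\le D^{2\kappa}\N_j .
\]
Clearly $\nu(J_j')\le\N_j\le2\nu([0,T])$. Thus $(\Delta/m,\eta/400,K/400)$ is loaded. This completes the induction and the proof. \hfill$\square$

\bigskip
\noindent{\bf E Proof of Theorem \ref{main}}
\medskip

For each choice of $x_1,x_2,z_0,\lambda$, take $\delta$ from Proposition \ref{stress}. Let $\mathcal O$ be the union, over all these choices, of the sets of $\delta$-flat utilities.

For $\hat U\in\mathcal O$, assertions (b) and (c) are part of that Proposition. By Proposition \ref{stress} and Theorem \ref{rigid}, for every $\epsilon>0$ we have $\|F_1\|>\mu^{-1/3+\epsilon}$ for all small $\mu$. Together with Theorem \ref{upper} this proves (a).

The number $\hat I(z)$ is the unique maximizer of the concave function $\hat U(x)-e^{-z}x$. It therefore depends continuously on $\hat U$ under locally uniform convergence. The inequalities \eqref{flat} are strict, so $\mathcal O$ is open.

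To prove density, take $U_0\in\U$ and close points $y_1<x_1<x_2<y_2$ in $\K$, with $y_2<2x_2$. Replace $U_0$ on $[y_1,y_2]$ by its chord, and let $e^{-z_0}$ be the slope of the chord. The resulting concave function $U_1$ is uniformly close to $U_0$, and it has corners at $y_1$ and $y_2$. So there is $\lambda>0$ such that the unique maximizer of $U_1(x)-e^{-z}x$ is $y_1$ for $z\in[z_0-\lambda,z_0)$ and $y_2$ for $z\in(z_0,z_0+\lambda]$. Hence every member of $\U$ close enough to $U_1$ is $\delta$-flat. Such members exist: round the two corners, and take a convex combination that gives a small positive weight to $U_0$.

Finally, let $\iota=1$, $[x_1,x_2]=\K$, $z_0=0$ and $\lambda=1$. For $\hat U(x)=x^p/p$ we have $\hat I(z)=e^{z/(1-p)}$. So \eqref{flat} holds for all $p<1$ close enough to $1$. \hfill$\square$

\end{document}
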